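\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amsfonts}
\usepackage{bbm}
\newtheorem{remark}[theorem]{Remark}

\title{On the Limit of Weighted Low Rank Approximations:
A Short Proof with the Sharp Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dutta and Li (SIAM J. Matrix Anal. Appl., 38 (2017), 530--553) proved that,
under a singular value gap condition, a low rank approximation with weights at
least $\lambda$ on a block of columns, and equal to $1$ elsewhere, lies within
$O(1/\lambda)$ of the constrained approximation of Golub, Hoffman, and Stewart.
We give a short proof that needs no perturbation theory. It applies the
Eckart--Young theorem once and compares the minimizer with two explicit
matrices. The proof yields the sharp rate $O(1/\lambda^2)$. It also extends to
the case, left open by Dutta and Li, in which the remaining weights only tend
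to $1$.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{LIMIT OF WEIGHTED LOW RANK APPROXIMATIONS}
{LIMIT OF WEIGHTED LOW RANK APPROXIMATIONS}

\section{Introduction}
Fix a matrix $A\in\mathbb{R}^{m\times n}$ and an integer $r\le\min\{m,n\}$.
Write ${\rm r}(X)$ for the rank of $X$, $\|X\|_F$ for its Frobenius norm, and
$\|X\|_2$ for its spectral norm. The classical problem of low rank approximation
is
\begin{equation}\label{classical}
\min_{{\rm r}(X)\le r}\|A-X\|_F^2 .
\end{equation}
The Eckart--Young theorem \cite{EY} says that the minimum is attained at
$H_r(A)$, the matrix that remains when all but $r$ largest singular values in a
singular value decomposition (SVD) of $A$ are set to zero. Ties may be broken in
any way. This is the only result on which the proof of our main theorem relies.

Now split $A=(A_1\;\;A_2)$, where $A_1$ has $k$ columns. As in \cite{DL}, we
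assume throughout that ${\rm r}(A_1)=k$, with $1\le k\le r$ and $k<n$. Golub,
Hoffman, and Stewart \cite{GHS} asked for the best approximation that leaves
$A_1$ intact:
\begin{equation}\label{constrained}
\min_{\substack{{\rm r}(X_1\;X_2)\le r\\ X_1=A_1}}\|A-(X_1\;\;X_2)\|_F^2 .
\end{equation}
Their answer uses the orthogonal projection $P_{A_1}$ onto the column space of
$A_1$ and its complement $P_{A_1}^\perp=I-P_{A_1}$.

\begin{theorem}\label{thm:ghs}{\rm \cite{GHS}}
The minimum in (\ref{constrained}) is attained at
$$
A_G=\left(A_1\;\;\;P_{A_1}(A_2)+H_{r-k}\big(P_{A_1}^\perp(A_2)\big)\right).
$$
\end{theorem}

Dutta and Li \cite{DL} replaced the constraint $X_1=A_1$ by large entrywise
weights. Given a matrix $W=(W_1\;\;W_2)$ with positive entries, they considered
\begin{equation}\label{weighted}
\min_{{\rm r}(X_1\;X_2)\le r}
\left\{\|(A_1-X_1)\odot W_1\|_F^2+\|(A_2-X_2)\odot W_2\|_F^2\right\},
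\end{equation}
where $\odot$ is the entrywise product. Minimizers exist, because the objective
is continuous and coercive and the feasible set is closed, but no general
formula for them is known. Let $\lambda$ be the smallest entry of $W_1$, and let
$W_2$ be the all-ones matrix $\mathbbm{1}$. The main theorem of Dutta and Li
\cite[Theorem~2.1]{DL} states that, under the gap condition (\ref{gap}) below,
the solutions of (\ref{weighted}) equal $A_G+O(1/\lambda)$ as
$\lambda\to\infty$.

Their proof expresses the second block of a solution through its first block
$X_1$ by Theorem~\ref{thm:ghs}, and then shows that each ingredient of that
formula is stable as $X_1\to A_1$. For the projection $P_{X_1}$ it uses
canonical angles and the $\sin\theta$ theorem of Wedin \cite{Wedin}. For the
operator $H_{r-k}$ it uses a perturbation expansion of singular values and a
second bound of Wedin. As reported in \cite[Remark~3.6]{DL}, the dissertation
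\cite{Dutta} treats the projection by the Gram--Schmidt process instead, but this
does not remove the perturbation theory from the second step. The theorem is
restated with the same rate in \cite[Theorem~2]{DLR}, and we know of no other
proof.

In this paper we work with the objective function alone. The only SVD we need is
that of a fixed matrix, independent of $W$, so no projection or singular subspace
has to be followed as $W$ varies. The argument gives an explicit bound of order
$1/\lambda^2$ that holds for every $\lambda>0$. With small changes it also gives
a rate when $W_2\to\mathbbm{1}$, a question raised at the end of
\cite[Section~1]{DL}.

Several ingredients come from earlier work. Lemma~\ref{lem:key} is an inequality
of the type that Federer \cite[4.8]{Federer} proved for sets of positive reach;
see Luke \cite{Luke} for the corresponding regularity of rank constraints. After
a change of variables, it follows from the local concavity inequality for the
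rank constraint of Barber and Ha \cite[Section~5]{BH}. We prove it in full, by a
device that they also use: enlarge the residual, then apply the Eckart--Young
theorem. Elimination by the first block of columns goes back to \cite{GHS}, and
matrices of the form $(X_1\;\;X_1C+B)$ underlie the algorithm in
\cite[Section~4]{DL}. For a uniform weight $W_1=\lambda\mathbbm{1}$, the problem
reduces to a scaled SVD, whose asymptotics were found by Stewart \cite{Stewart}.
Errors of order $1/\lambda^2$ are also familiar from the method of weighting for
constrained least squares \cite{VanLoan}. Our contribution is to combine the
inequality with two comparisons, the first of which removes $W_1$ from the
problem.

Section 2 contains the statements and Section 3 the proofs. The proof of the main
theorem comes first and is independent of everything after it.

\section{Rate of convergence as $(W_1)_{ij}\to\infty$ and $(W_2)_{ij}\to1$}
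Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of
$\mathcal{A}=P_{A_1}^\perp(A_2)$, continued by zeros, and put $\sigma_0=\infty$.
The gap condition of \cite{DL} is
\begin{equation}\label{gap}
\sigma_{r-k}>\sigma_{r-k+1}.
\end{equation}
Define $C$ by $A_1C=P_{A_1}(A_2)$, and set $B=H_{r-k}(\mathcal{A})$ and
$R=\mathcal{A}-B$. Then
\begin{equation}\label{split}
A_2=A_1C+B+R,\qquad A_G=(A_1\;\;A_1C+B).
\end{equation}
By (\ref{gap}) and ${\rm r}(A_1)=k$, we can fix $0<\rho<1$ and $\mu>0$ such that
\begin{equation}\label{choice}
\rho^{-1}\sigma_{r-k+1}\le\min\{\sigma_{r-k},\ \mu\,\sigma_{\min}(A_1)\},
\end{equation}
where $\sigma_{\min}(A_1)>0$ is the $k$th singular value of $A_1$. Put
$$
c=\|C\|_2,\qquad K=1+c+\frac{\mu+2c}{1-\rho}.
$$
These constants do not depend on $W$. Recall that
$\lambda=\min_{i,j}(W_1)_{ij}$.

\begin{theorem}\label{thm:main}
Assume (\ref{gap}). Then $A_G$ is the only solution of (\ref{constrained}). If
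$W_2=\mathbbm{1}$, then every solution $X$ of (\ref{weighted}) satisfies
$$
\|X-A_G\|_F\le\frac{2K^2\|R\|_F}{\lambda^2}.
$$
\end{theorem}

\begin{remark}
{\rm Since $1/\lambda^2\le1/\lambda$ for $\lambda\ge1$, this contains
\cite[Theorem~2.1]{DL}. The entries of $W_1$ may grow at unrelated speeds, and
the solution of (\ref{weighted}) need not be unique. The cases $r=k$ and $R=0$
are included.}
\end{remark}

Next we let the second block of weights vary. We measure its distance from
$\mathbbm{1}$ by $\varepsilon=\max_{i,j}|(W_2)_{ij}^2-1|$.

\begin{theorem}\label{thm:general}
Assume (\ref{gap}) and $\varepsilon\le(1-\rho)/2$. Then every solution $X$ of
(\ref{weighted}) satisfies
$$
\|X-A_G\|_F\le
\left(\frac{27K^2}{\lambda^2}+\frac{8\varepsilon}{1-\rho}\right)\|R\|_F .
$$
\end{theorem}

Neither of the orders $1/\lambda^2$ and $\varepsilon$ can be improved in general;
see Remark~\ref{rem:sharp}.

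Dutta and Li also studied, without a rate, the problem in which the rank is
penalized with a parameter $\tau>0$:
\begin{equation}\label{penalized}
\min_X\left\{\|(A-X)\odot W\|_F^2+\tau\,{\rm r}(X)\right\}.
\end{equation}
Our estimate carries over to it.

\begin{corollary}\label{cor:penalized}
Suppose that $\sigma_{r-k+1}^2<\tau<\sigma_{r-k}^2$. If $\lambda$ is large enough
and $\varepsilon$ is small enough, then every solution of (\ref{penalized}) has
rank $r$ and obeys the bound of Theorem~\ref{thm:general}.
\end{corollary}

\begin{remark}
{\rm The endpoint $\tau=\sigma_{r-k+1}^2$, which is allowed in
\cite[Theorem~2.4]{DL}, has to be excluded. Take $A=I_2$, $k=r=1$, and
$\tau=1=\sigma_1^2$, and let all weights be at least $w>1$. A matrix of rank
$j<2$ costs at least $w^2(2-j)+j>2$ in (\ref{penalized}), while $I_2$ costs $2$.
So the solution is always $I_2$, whereas $A_G=(A_1\;\;0)$.}
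\end{remark}

\section{Proofs of the statements in Section 2}
From now on $\|\cdot\|$ means $\|\cdot\|_F$, and
$\langle S,T\rangle={\rm tr}(S^TT)$. For a matrix $X=(X_1\;\;X_2)$, put
$$
E=X_1-A_1,\qquad Z=X_2-X_1C-B,\qquad d=\|X-A_G\|.
$$
By (\ref{split}),
\begin{equation}\label{coords}
X-A_G=(E\;\;\;EC+Z),\qquad A_2-X_2=R-EC-Z.
\end{equation}
We need one lemma.

\begin{lemma}\label{lem:key}
Assume (\ref{gap}). If ${\rm r}(X)\le r$, then
$$
2\langle R,Z\rangle\le\rho\,\big(\mu^2\|E\|^2+\|Z\|^2\big).
$$
\end{lemma}

\begin{proof}
Let
$$
M=(\mu A_1\;\;0)+(0\;\;B)+(0\;\;\rho^{-1}R).
$$
The three summands have mutually orthogonal column spaces and mutually orthogonal
row spaces, so their SVDs add up to an SVD of $M$. The first two supply
$k+(r-k)=r$ nonzero singular values. By (\ref{choice}), each of these is at least
as large as every singular value of the third. By the Eckart--Young theorem, no
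matrix of rank at most $r$ is closer to $M$ than $(\mu A_1\;\;B)$.

The columns of $(\mu X_1\;\;X_2-X_1C)$ are combinations of those of $X$, so this
matrix has rank at most $r$. Hence
$$
\|\rho^{-1}R\|^2\le\|M-(\mu X_1\;\;X_2-X_1C)\|^2
=\mu^2\|E\|^2+\|\rho^{-1}R-Z\|^2 .
$$
Expand the last square and multiply by $\rho$.
\qquad\end{proof}

\medskip
\noindent{\it Proof of Theorem~\ref{thm:main}.}
The matrix $A_G$ is feasible for (\ref{constrained}), with cost $\|R\|^2$. Any
feasible $X$ has $E=0$, so by Lemma~\ref{lem:key} its cost is
$\|R-Z\|^2\ge\|R\|^2+(1-\rho)d^2$. This proves the first assertion.

Now let $X$ solve (\ref{weighted}) with $W_2=\mathbbm{1}$.

{\it First comparison.} The matrix $(X_1\;\;X_1C+B)$ has rank at most $r$ and the
same first block as $X$. When we compare its cost with that of $X$, the terms
containing $W_1$ cancel, leaving $\|R-EC-Z\|^2\le\|R-EC\|^2$. Expanding and using
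Lemma~\ref{lem:key}, we get
$$
\|Z\|^2\le2\langle R-EC,Z\rangle
\le\rho\mu^2\|E\|^2+\rho\|Z\|^2+2c\|E\|\|Z\| .
$$
It follows that $(1-\rho)\|Z\|\le(\mu+2c)\|E\|$. Indeed, this is clear if
$\|Z\|\le\mu\|E\|$; otherwise, bound $\rho\mu^2\|E\|^2$ by $\mu\|E\|\|Z\|$ and
divide by $\|Z\|$. So, by (\ref{coords}),
\begin{equation}\label{first}
d\le(1+c)\|E\|+\|Z\|\le K\|E\| .
\end{equation}

{\it Second comparison.} The cost of $X$ is at most that of $A_G$, which is
$\|R\|^2$. Therefore
\begin{equation}\label{second}
\lambda^2\|E\|^2\le\|R\|^2-\|R-(EC+Z)\|^2\le2\langle R,EC+Z\rangle\le2\|R\|\,d .
\end{equation}

Together, (\ref{first}) and (\ref{second}) give
$d^2\le2K^2\|R\|\,d/\lambda^2$, and the theorem follows.~$\Box$

\medskip
\noindent{\it Proof of Theorem~\ref{thm:general}.}
We make the same two comparisons, using the inner product
$\langle S,T\rangle_W=\langle S\odot W_2,T\odot W_2\rangle$ on the second block.
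By the Cauchy--Schwarz inequality and $\varepsilon<1/2$,
$$
|\langle S,T\rangle_W-\langle S,T\rangle|\le\varepsilon\|S\|\|T\|,
\qquad
2|\langle S,T\rangle_W|\le3\|S\|\|T\| .
$$
The first comparison now reads
$\langle Z,Z\rangle_W\le2\langle R-EC,Z\rangle_W$. With Lemma~\ref{lem:key} it
gives
$$
(1-\varepsilon)\|Z\|^2\le\rho\mu^2\|E\|^2+\rho\|Z\|^2
+\big(3c\|E\|+2\varepsilon\|R\|\big)\|Z\| .
$$
Since $1-\varepsilon-\rho\ge(1-\rho)/2$, the same two cases as before yield
$$
\frac{1-\rho}{2}\,\|Z\|\le(\mu+3c)\|E\|+2\varepsilon\|R\| .
$$
Hence
\begin{equation}\label{firstW}
d\le(1+c)\|E\|+\|Z\|\le3K\|E\|+\frac{4\varepsilon\|R\|}{1-\rho}.
\end{equation}
The second comparison gives
$\lambda^2\|E\|^2\le2\langle R,EC+Z\rangle_W\le3\|R\|\,d$, so
$$
3K\|E\|\le\left(d\cdot\frac{27K^2\|R\|}{\lambda^2}\right)^{1/2}
\le\frac d2+\frac{27K^2\|R\|}{2\lambda^2}.
$$
Insert this in (\ref{firstW}) and solve for $d$.~$\Box$

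\medskip
\noindent{\it Proof of Corollary~\ref{cor:penalized}.}
A solution of (\ref{penalized}) that has rank $r$ also solves (\ref{weighted}),
so only the assertion about the rank needs proof. If it fails, there is a
sequence of weights with $\lambda\to\infty$ and $\varepsilon\to0$, and there are
corresponding solutions $X$ of one fixed rank $j\ne r$. Comparison with $A_G$
gives
$$
\lambda^2\|X_1-A_1\|^2+(1-\varepsilon)\|A_2-X_2\|^2+\tau j
\le(1+\varepsilon)\|R\|^2+\tau r .
$$
Thus a subsequence converges to a matrix $(A_1\;\;Y)$ of rank at most $j$, and in
particular $j\ge k$. For $\ell\ge k$, let
$g(\ell)=\sum_{i>\ell-k}\sigma_i^2+\tau\ell$. By Theorem~\ref{thm:ghs} with $j$
in place of $r$,
$$
g(j)\le\|A_2-Y\|^2+\tau j\le\|R\|^2+\tau r=g(r).
$$
But $g(\ell+1)-g(\ell)=\tau-\sigma_{\ell-k+1}^2$ is negative for $k\le\ell<r$ and
positive for $\ell\ge r$. So $g(j)>g(r)$, a contradiction.~$\Box$

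\begin{remark}\label{rem:sharp}
{\rm (i) The order $1/\lambda^2$ is attained. Assume (\ref{gap}), and let
$W=(\lambda\mathbbm{1}\;\;\mathbbm{1})$ and $F=RC^T/(\lambda^2+c^2)$. The matrix
$(A_1+F\;\;\;(A_1+F)C+B)$ is feasible for (\ref{weighted}), and its cost is
$$
\lambda^2\|F\|^2+\|R-FC\|^2\le\|R\|^2-\frac{\|RC^T\|^2}{\lambda^2+c^2}.
$$
By (\ref{coords}), the cost of a solution is at least $\|R\|^2-2\|R\|\,d$. Hence
$$
d\ge\frac{\|RC^T\|^2}{2\|R\|(\lambda^2+c^2)}
$$
whenever $RC^T\ne0$. An example is $k=r=1$, $A_1=(1,0)^T$, $A_2=(1,1)^T$.

(ii) The order $\varepsilon$ is attained. Take $k=r=1$, $A_1=(1,1)^T$,
$A_2=(1,-1)^T$, and $W_2\odot W_2=(1+\varepsilon,1-\varepsilon)^T$ with
$0<\varepsilon<1$. Here $A_G=(A_1\;\;0)$ costs $2$, so a solution satisfies
$\lambda^2\|X_1-A_1\|^2\le2$. For large $\lambda$ we therefore have $X_1\ne0$,
and optimality forces $X_2=tX_1$ with
$t=\langle X_1,A_2\rangle_W/\langle X_1,X_1\rangle_W$. As $\lambda\to\infty$, we
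get $t\to\varepsilon$ and $d\to\sqrt2\,\varepsilon$.}
\end{remark}

\end{document}
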